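# Co-learning of Minimal Programs and Bounded Mind Changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain, Kinber and Wiehagen compared six ways of learning the minimal program of a recursive function, three of which proceed by erasing hypotheses. All six depend on the numbering. We show that in every Kolmogorov numbering they fall into exactly three levels, provided finitely many learners may share the work and a small fraction of the programs may be lost. Each level contains a criterion that does not depend on the numbering. Erasing corresponds to learning with a recursive bound on the number of mind changes. Finite learning and learning by decreasing conjectures correspond to confident learning. Unrestricted learning of minimal programs corresponds to learning in the limit.

Within a level, for every $\varepsilon>0$, finitely many learners of one type simulate a learner of another type with a loss of at most $\varepsilon b$ functions having programs below $b$, for infinitely many $b$. In contrast, finitely many learners of a higher level identify a class that takes up a fixed positive fraction of the programs below every large $b$ and has no infinite subclass on a lower level. We also solve an open problem of Jain, Kinber and Wiehagen, and we characterize exactly the classes whose minimal programs can be learned by erasing, or by decreasing conjectures, in some Gödel numbering.

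## 1 Introduction

In [13] Jain, Kinber and Wiehagen studied how the minimal program of a function can be found by *co-learning*, that is, by erasing hypotheses. The erasing model is due to Freivalds, Karpinski and Smith [9]; see also [12]. A learner may have to erase everything except the minimal program (**MinCoAll**), at least the incorrect programs (**MinCoSuper**), or only incorrect programs (**MinCoSub**). In [13] these criteria are compared with finite learning (**MinFin**), learning by decreasing conjectures (**MinDecEx**) and learning in the limit (**MinEx**) of minimal programs.

The outcome depends on the numbering. In one Gödel numbering all six criteria coincide, while in Kolmogorov numberings, where translations increase indices by at most a constant factor, there are many separations [8, 13]. This leaves two basic questions. What property of a class makes erasing succeed? And which differences between the criteria persist on a substantial share of the functions?

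In this paper we answer both questions by counting the functions whose minimal programs lie below a bound $b$. The property behind erasing turns out to be a bound on mind changes. Every class that can be learned minimally by erasing can be learned in the ordinary way, with a number of mind changes bounded recursively in the least index of the target. We prove an approximate converse. For any such class, $O(1/\varepsilon)$ machines of the strictest erasing type together find the minimal programs of all but $\varepsilon b$ of its members below $b$, for infinitely many $b$.

This is the middle part of a complete classification (Theorem 1). In every Kolmogorov numbering the criteria form the same three levels. Criteria on one level simulate each other in the sense just described. Different levels are separated by classes of positive lower density, of which each weaker learner identifies only finitely many members. For the simulations among the six criteria themselves, a single machine suffices. We also show that, on the first two levels, "infinitely many $b$" cannot be replaced by "all large $b$".

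Two further results involve no approximation. In [13] it is left open whether some Kolmogorov numbering has a **MinCoSub**-learnable class that is not **MinCoSuper**-learnable in any Gödel numbering. We show that every Kolmogorov numbering has one. We also characterize learnability in *some* Gödel numbering for the three erasing criteria and for **MinDecEx**.

The closest earlier density result is due to Freivalds [7] (see [13, Theorem 3]). It says that in every Kolmogorov numbering some positive fraction of one particular class is **MinFin**-learnable, at infinitely many bounds. We use his idea of choosing among a bounded number of candidate programs. We also use Barzdin's method of approximating r.e. sets (see [4, Theorem 3.4]), whose counterpart for the halting problem of optimal machines appears in [1], and Kautz's probabilistic construction of generic sets [14] in the form described in [2]. Sizes of learnable classes in the different sense of measure and category were studied in [5].

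## 2 Preliminaries

### 2.1 Notation

$N$ is the set of natural numbers, $\mathcal R$ is the class of total recursive functions, and $K$ is the halting set. $K_n$ is the part of $K$ enumerated in $n$ steps. The letters $\varepsilon,\delta$ range over positive rationals. The lower and upper *densities* of $S\subseteq N$ are the $\liminf$ and $\limsup$ of $\mathrm{card}(S\cap[0,b))/b$.

A *numbering* is a uniformly partial recursive sequence $\psi_0,\psi_1,\dots$ of functions. It is a *Gödel numbering* if for every numbering $\tau$ there is a recursive $h$ with $\psi_{h(p)}=\tau_p$ for all $p$. It is a *Kolmogorov numbering* if $h$ can always be chosen with $h(p)\le cp$ for $p\ge1$, where the positive integer $c$ depends on $\tau$. We fix a Gödel numbering $\varphi$ with step counting functions $\Phi_i$. The least $\psi$-program for $f$ is $\mathrm{MinProg}_\psi(f)$. We write $\mathrm{Min}(f)$ when $\psi$ is understood.

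A *segment* is a finite sequence of numbers. $\Lambda$ is the empty segment, and $f[n]=(f(0),\dots,f(n-1))$. We write $\sigma\subseteq\psi_i$ if $\psi_i$ converges to $\sigma(x)$ at every $x<|\sigma|$. This relation is r.e. A segment counts as an extension of itself.

### 2.2 Criteria of Inference

A *machine* is a total recursive map from segments to $N\cup\{?\}$. Let $\mathbf M_0,\mathbf M_1,\dots$ list all partial recursive maps of this kind. A *change point* of $\mathbf M$ is either $\Lambda$ or a segment $f[n+1]$ with $\mathbf M(f[n+1])\ne\mathbf M(f[n])$. The number of *mind changes* on a function or segment is the number of nonempty change points that it extends.

**Definition 1** Let $\mathcal C\subseteq\mathcal R$.

(a) [11] $\mathcal C\in\mathbf{Ex}$ iff some machine converges on each $f\in\mathcal C$ to a $\varphi$-program for $f$.

(b) [11] $\mathcal C\in\mathbf{Fin}$ iff some such machine never changes its first numerical conjecture on a member of $\mathcal C$.

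(c) [15] $\mathcal C\in\mathbf{Conf}$ iff some machine as in (a) is *confident*: it makes finitely many mind changes on every total function, recursive or not.

(d) $\mathcal C\in\mathbf{Ex}_{\rm rec}$ iff, for some recursive $t$, some machine as in (a) makes at most $t(\mathrm{MinProg}_\varphi(f))$ mind changes on each $f\in\mathcal C$.

We always take $t$ nondecreasing. Translating programs shows that none of these criteria changes when $\varphi$ is replaced by another Gödel numbering.

**Definition 2** [6, 13] $\mathcal C\in\mathbf{MinEx}_\psi$ iff some machine converges to $\mathrm{MinProg}_\psi(f)$ on each $f\in\mathcal C$. The criterion $\mathbf{MinFin}_\psi$ adds the restriction in Definition 1(b). The criteria $\mathbf{MinIncEx}_\psi$ and $\mathbf{MinDecEx}_\psi$ require the numerical conjectures on each $f\in\mathcal C$ to be nondecreasing and nonincreasing, respectively.

In co-learning the outputs of a machine are regarded as *erased*. Any set of programs enumerated by an algorithm with access to $f$ can serve as the erased set.

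**Definition 3** [13] The following criteria require a machine such that, on each $f\in\mathcal C$, the least program never erased is $\mathrm{MinProg}_\psi(f)$. In addition:

(a) for $\mathbf{MinCoAll}_\psi$, every other program is erased;

(b) for $\mathbf{MinCoSuper}_\psi$, every program not computing $f$ is erased;

(c) for $\mathbf{MinCoSub}_\psi$, no program computing $f$ is erased.

**Proposition 1** For every Gödel numbering $\psi$:

(a) $\mathbf{MinFin}_\psi\subseteq\mathbf{MinCoAll}_\psi\subseteq\mathbf{MinCoSuper}_\psi\subseteq\mathbf{MinCoSub}_\psi=\mathbf{MinIncEx}_\psi\subseteq\mathbf{MinEx}_\psi\subseteq\mathbf{Ex}$.

(b) $\mathbf{MinIncEx}_\psi\subseteq\mathbf{Ex}_{\rm rec}$.

(c) Both $\mathbf{Fin}$ and $\mathbf{MinDecEx}_\psi$ lie between $\mathbf{MinFin}_\psi$ and $\mathbf{Conf}$.

PROOF. Part (a) is from [13, Propositions 1–3]. For (b), output the largest conjecture made so far. This gives at most $\mathrm{Min}(f)+1$ mind changes. For (c), output the smallest conjecture made so far. This machine is confident. ■

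## 3 Definitions of Approximate Inclusion

Fix a Gödel numbering $\psi$ and let

$$\#_b(\mathcal C)=\mathrm{card}(\{f\in\mathcal C\mid \mathrm{MinProg}_\psi(f)<b\}).$$

We call $\mathcal C$ *thick* if, for some $\delta$, $\#_b(\mathcal C)\ge\delta b$ for all large $b$. In a Kolmogorov numbering the constant functions already form a thick class. Thus, for small $\varepsilon$, a loss of $\varepsilon b$ functions is a small share of the total functions with programs below $b$.

For a criterion $\mathbf I$, let $\mathbf I^\cup$ consist of the finite unions of classes in $\mathbf I$.

**Definition 4** $\mathbf J$ *almost contains* $\mathbf I$ iff for every $\mathcal C\in\mathbf I^\cup$ and every $\varepsilon$ there is a $\mathcal D\in\mathbf J^\cup$ such that $\#_b(\mathcal C-\mathcal D)\le\varepsilon b$ for infinitely many $b$.

**Definition 5** $\mathbf I$ *escapes* $\mathbf J$ iff some thick class in $\mathbf I^\cup$ has no infinite subclass in $\mathbf J$.

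Our criteria are closed under subclasses, so these two relations exclude each other. We assign levels as follows.

| Level | Minimal programs | Independent of the numbering |
|---|---|---|
| 1 | $\mathbf{MinFin}_\psi$, $\mathbf{MinDecEx}_\psi$ | $\mathbf{Fin}$, $\mathbf{Conf}$ |
| 2 | $\mathbf{MinCoAll}_\psi$, $\mathbf{MinCoSuper}_\psi$, $\mathbf{MinCoSub}_\psi=\mathbf{MinIncEx}_\psi$ | $\mathbf{Ex}_{\rm rec}$ |
| 3 | $\mathbf{MinEx}_\psi$ | $\mathbf{Ex}$ |

## 4 Results

Our main result is that one of the two relations always holds, and that the levels determine which.

**Theorem 1** Let $\psi$ be a Kolmogorov numbering, and let $\mathbf I,\mathbf J$ be criteria from the table. If the level of $\mathbf I$ is at most that of $\mathbf J$, then $\mathbf J$ almost contains $\mathbf I$. Otherwise $\mathbf I$ escapes $\mathbf J$.

The proof is completed at the end of Section 4.3. In Sections 4.1 and 4.2, $\psi$ may be any Gödel numbering.

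### 4.1 Two Counting Lemmas

A *scale* is an infinite recursive set of positive integers. The first lemma is Barzdin's argument.

**Lemma 1** Let a scale $Y$ and an $\varepsilon$ be given.

(a) Suppose natural numbers $u(b)\le b$, for $b\in Y$, are uniformly approximable from below. Then there is a scale $Y'\subseteq Y$ on which we can compute a stage where the approximation is at least $u(b)-\varepsilon b$.

(b) Every r.e. set $A$ has a recursive subset $B$ such that $\mathrm{card}((A-B)\cap[0,b))\le\varepsilon b$ for all $b$ in some scale $Y'\subseteq Y$.

Both parts hold relative to any oracle.

PROOF. (a) Let $\alpha=\limsup_{b\in Y}u(b)/b$, and take a rational $q$ with $\alpha-\varepsilon<q<\alpha$. Then $u(b)<(q+\varepsilon)b$ for all $b\in Y$ beyond some point. Among these $b$, those with $u(b)>qb$ form an infinite r.e. set. Let $Y'$ be an infinite recursive subset of it. For $b\in Y'$, wait until the approximation exceeds $qb$.

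(b) Apply (a) to $u(b)=\mathrm{card}(A\cap[0,b))$ and $\varepsilon/2$. Thin the scale to $b_0<b_1<\cdots$ with $b_{k-1}\le\varepsilon b_k/2$, and put $b_{-1}=0$. On $[b_{k-1},b_k)$, let $B$ consist of the elements enumerated by the stage found for $b_k$. ■

A *table below $b$* is a finite set of pairs $(\sigma,i)$ with $i<b$ and $\sigma\subseteq\psi_i$, in which different pairs have incomparable segments. Different pairs then have different programs, so a table below $b$ has at most $b$ elements. A table *serves* $f$ if it contains a pair $(\sigma,\mathrm{Min}(f))$.

**Lemma 2** Let $Y$ be a scale and $r=\lceil1/\varepsilon\rceil$. There is a scale $Y'\subseteq Y$ on which we can compute tables $T_b^1,\dots,T_b^r$ below $b$ that together serve all but at most $3\varepsilon b$ of the $f\in\mathcal R$ with $\mathrm{Min}(f)<b$.

PROOF. Let $u(b)$ be the largest size of a table below $b$. By Lemma 1, on a subscale we can compute a table $T$ of size at least $u(b)-\varepsilon b$. Let $Z$ be its set of segments.

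Let $\mathcal F=\{f\in\mathcal R\mid\mathrm{Min}(f)<b\}$. For each $\sigma\in Z$ that is extended by a member of $\mathcal F$, choose one such member. Let $\mathcal F_0$ be the set of chosen functions.

Take sufficiently long segments of all members of $\mathcal F$, paired with their minimal programs. Add the pairs of $T$ whose segments are extended by no member of $\mathcal F$. The result is a table, so

$$\mathrm{card}(\mathcal F)+\mathrm{card}(T)-\mathrm{card}(\mathcal F_0)\le u(b).$$

Hence $\mathrm{card}(\mathcal F-\mathcal F_0)\le\varepsilon b$.

Now consider the programs $i<b$ for which $\psi_i$ extends a member of $Z$. By Lemma 1, on a further subscale we can compute a set $H$ of such programs that omits at most $\varepsilon b$ of them. The sets $H_\sigma=\{i\in H\mid\sigma\subseteq\psi_i\}$, for $\sigma\in Z$, form a computable partition of $H$. Let $T_b^j$ pair each $\sigma$ with the $j$-th smallest element of $H_\sigma$, if there is one.

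A member $f$ of $\mathcal F_0$ extending $\sigma$ is served unless $\mathrm{Min}(f)\notin H$ or $\mathrm{card}(H_\sigma)>r$. Each alternative applies to at most $\varepsilon b$ members of $\mathcal F_0$. ■

### 4.2 Simulation within a Level

A table identifies most functions once the bound $b$ is known. The difficulty is that the learner is not told $b$. We first show that a confident machine reveals a suitable bound on most of the functions it learns.

**Theorem 2** Let $\mathcal C\in\mathbf{Conf}$, let $Y$ be a scale, and let $\varepsilon$ be given. There are a scale $Y'\subseteq Y$ and a union $\mathcal D$ of $\lceil1/\varepsilon\rceil$ classes in $\mathbf{MinFin}_\psi$ such that $\#_b(\mathcal C-\mathcal D)\le5\varepsilon b$ for all $b\in Y'$.

PROOF. Let $\mathbf M$ be a confident machine for $\mathcal C$. The *parent* of a nonempty change point is the longest change point that it properly extends. This makes the change points a tree, which has no infinite branch because $\mathbf M$ is confident.

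A *frame* is a finite set of change points that contains $\Lambda$ and is closed under parents. An *exit* of a frame $F$ is a change point outside $F$ whose parent is in $F$. The exits of $F$ form a recursive set and are pairwise incomparable. For a finite set $X$ of segments, let

$$E(F,X)=\{i\mid\psi_i\text{ extends an exit of }F\text{ that is not in }X\}.$$

This set is r.e., uniformly in $F$ and $X$. Put

$$a(F)=\inf_X\ \limsup_{b\in Y}\ \frac{\mathrm{card}(E(F,X)\cap[0,b))}{b},\qquad a^*=\sup_F a(F).$$

Fix a frame $F$ and a rational $q$ with $a^*-\varepsilon<q<a(F)$. We can compute bounds $b_0<b_1<\cdots$ in $Y$, sets $B_k\subseteq[0,b_k)$, and pairwise disjoint finite sets $X_k$ of exits of $F$, such that $\mathrm{card}(B_k)>qb_k$ and each $\psi_i$ with $i\in B_k$ extends a member of $X_k$. To do so, at step $k$ search within $E(F,X_0\cup\dots\cup X_{k-1})$. The search ends because $q<a(F)$.

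Let $R_k$ be the set of minimal programs of members of $\mathcal C$ that are below $b_k$ and outside $B_k$.

*Claim.* $\mathrm{card}(R_k)\le2\varepsilon b_k$ for all large $k$.

Suppose not. By a diagonal argument there is an infinite set of indices $k$ on which the inequality fails, and along which

$$w(\sigma)=\lim_k\ \mathrm{card}(\{i\in R_k\mid\sigma\subseteq\psi_i\})/b_k$$

exists for every change point $\sigma$. This set need not be recursive. In the rest of the proof of the claim, $k$ ranges over it. Let

$$d(\sigma)=w(\sigma)-\sum_{\rho\text{ a child of }\sigma}w(\rho).$$

The children are pairwise incomparable, so $d(\sigma)\ge0$. Induction over the well-founded tree gives $w(\sigma)=\sum_{\rho\supseteq\sigma}d(\rho)$, where $\rho$ ranges over change points. Since $w(\Lambda)\ge2\varepsilon$, some frame $F'\supseteq F$ satisfies $\sum_{\sigma\in F'}d(\sigma)>\varepsilon$.

Let $X$ be any finite set, and let $\sigma\in F'$. At most one member of $\mathcal C$ has $\sigma$ as its last change point, and only finitely many children of $\sigma$ lie in $F'\cup X$. Hence at least $(d(\sigma)-o(1))b_k$ programs in $R_k$ compute functions extending a child of $\sigma$ outside $F'\cup X$. These children are exits of $F'$. So the programs lie in $E(F',X)$, and none is counted for two different $\sigma$.

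For large $k$ the set $X_k$ is disjoint from $F'\cup X$. Its members are then exits of $F'$, so $B_k\subseteq E(F',X)$. As $B_k$ and $R_k$ are disjoint and $X$ was arbitrary, we get $a(F')\ge q+\varepsilon>a^*$. This contradiction proves the claim.

Apply Lemma 2 to the scale $\{b_k\mid k\in N\}$. Let $Y'$ be the resulting scale without the finitely many exceptions to the claim. The $j$-th machine waits until its input $f$ extends an exit of $F$, and searches for the $k$ such that this exit lies in $X_k$. If $b_k\in Y'$, it waits for a pair $(\sigma,i)\in T_{b_k}^j$ with $\sigma\subseteq f$, and from then on outputs $i$.

This machine $\mathbf{MinFin}_\psi$-identifies $f$ whenever $\mathrm{Min}(f)\in B_k$ and $T_{b_k}^j$ serves $f$. The loss at $b_k\in Y'$ is at most $2\varepsilon b_k+3\varepsilon b_k$. ■

We now come to erasing. Here the number of mind changes indicates the bound. A learner cannot tell when that number is final, but it can refute every other value.

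**Theorem 3** Let $\mathcal C\in\mathbf{Ex}_{\rm rec}$, let $Y$ be a scale, and let $\varepsilon$ be given. There are a scale $Y'\subseteq Y$ and a union $\mathcal D$ of $2\lceil1/\varepsilon\rceil$ classes in $\mathbf{MinCoAll}_\psi$ such that $\#_b(\mathcal C-\mathcal D)\le10\varepsilon b$ for all $b\in Y'$.

PROOF. Let $\mathbf M$ identify each $f\in\mathcal C$ with at most $t(\mathrm{Min}(f))$ mind changes. Let $E_m$ be the r.e. set of those $i$ for which $\mathbf M$ makes more than $m$ mind changes on some $\rho\subseteq\psi_i$. The numbers

$$\beta_m=\limsup_{b\in Y}\ \mathrm{card}(E_m\cap[0,b))/b$$

are nonincreasing; let $\beta$ be their limit. Fix $m_0$ with $\beta_{m_0}<\beta+\varepsilon$, and a rational $q$ with $\beta-\varepsilon<q<\beta$.

Put $b_{-1}=0$. Given $b_{k-1}$ and $m_k$, search for a larger $b_k\in Y$ and a set

$$B_k\subseteq E_{m_k}\cap[b_{k-1},b_k)\quad\text{with}\quad\mathrm{card}(B_k)>qb_k.$$

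The search ends because $\beta_{m_k}>q$. For each $i\in B_k$ record a segment $\rho_i\subseteq\psi_i$ with more than $m_k$ mind changes. Put $m_{k+1}=\max(m_k,t(b_k))$. For large $k$, at most $2\varepsilon b_k$ elements of $E_{m_0}\cap[0,b_k)$ lie outside $B_k$.

Apply Lemma 2 to $\{b_k\mid k\in N\}$, obtaining a scale $Y_1$, and fix $j$. Call $i$ a *candidate* if there are $b_k\in Y_1$ and $\sigma$ with $i\in B_k$ and $(\sigma,i)\in T_{b_k}^j$. In that case let $\sigma_i$ be the longer of $\sigma$ and $\rho_i$. The set of candidates is recursive.

The $j$-th machine erases every program that is not a candidate. On input $f$, it erases a candidate $i\in B_k$ when it sees that $\sigma_i\not\subseteq f$, or that $\mathbf M$ makes more than $m_{k+1}$ mind changes on $f$.

Suppose $f\in\mathcal C$ and $i=\mathrm{Min}(f)$ is a candidate in $B_k$. The number of mind changes on $f$ is greater than $m_k$ and at most $m_{k+1}$, and $\sigma_i\subseteq f$. So $i$ is not erased. Consider any other candidate $i'\in B_l$.

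- If $l=k$, then $\sigma_{i'}$ and $\sigma_i$ are incomparable, so $\sigma_{i'}\not\subseteq f$.
- If $l<k$, then $\mathbf M$ makes more than $m_k\ge m_{l+1}$ mind changes on $f$.
- If $l>k$, then $\mathbf M$ makes more than $m_l\ge m_{k+1}$ mind changes on $\sigma_{i'}$, so $\sigma_{i'}\not\subseteq f$.

In each case $i'$ is erased. Thus $f$ is $\mathbf{MinCoAll}_\psi$-identified.

For large $b\in Y_1$, these machines therefore lose at most $5\varepsilon b$ of the members of $\mathcal C$ below $b$ that have more than $m_0$ mind changes. The members with at most $m_0$ mind changes form a class in $\mathbf{Conf}$, since $\mathbf M$ can be frozen after $m_0$ changes. Apply Theorem 2 to this class and the scale $Y_1$, use Proposition 1(a), and discard finitely many bounds. ■

On the third level the set of programs to be given up can be chosen in advance.

**Theorem 4** For every $\varepsilon$ there is a class $\mathcal B\subseteq\mathcal R$ such that $\#_b(\mathcal R-\mathcal B)\le\varepsilon b$ for infinitely many $b$, and $\mathcal C\cap\mathcal B\in\mathbf{MinEx}_\psi$ for every $\mathcal C\in\mathbf{Ex}$.

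PROOF. The set $A=\{i\mid(\forall j<i)[\psi_j\ne\psi_i]\}$ is r.e. in $K$. Take a $K$-recursive $B\subseteq A$ by Lemma 1(b), and let $\mathcal B=\{f\in\mathcal R\mid\mathrm{Min}(f)\in B\}$.

Given $p$, the oracle $K$ lets us compute $B\cap[0,p]$ and a length $L$ such that the functions $\psi_i$, for $i\in B\cap[0,p]$, have different restrictions to $[0,L)$. It also lets us compute these restrictions, which may be partial. If $\psi_p=f\in\mathcal B$, then $\mathrm{Min}(f)$ is the only such $i$ whose restriction is $f[L]$.

Let $\mathbf M$ identify $\mathcal C$ by $\psi$-programs. On $f[n]$, run this procedure for $n$ steps with $p=\mathbf M(f[n])$ and oracle $K_n$, and output the program found, if any. For $f\in\mathcal C\cap\mathcal B$ the outputs converge to $\mathrm{Min}(f)$. ■

When the given machine already finds minimal programs, finite unions are unnecessary.

**Theorem 5** For every $\mathcal C\in\mathbf{MinIncEx}_\psi$ and every $\varepsilon$ there is a $\mathcal D\in\mathbf{MinCoAll}_\psi$ with $\#_b(\mathcal C-\mathcal D)\le\varepsilon b$ for infinitely many $b$. The same holds for $\mathbf{MinDecEx}_\psi$ and $\mathbf{MinFin}_\psi$.

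PROOF. Let $\mathbf M$ be the given machine. The r.e. set $A=\{i\mid(\exists\sigma\subseteq\psi_i)[\mathbf M(\sigma)=i]\}$ contains the minimal programs of all members of $\mathcal C$. Take a recursive $B\subseteq A$ and a scale by Lemma 1(b), using $\varepsilon/2$. For $i\in B$ compute a witness $\sigma_i$.

In the increasing case, erase $i$ if $i\notin B$, if $\sigma_i\not\subseteq f$, or if $\mathbf M$ outputs a larger number on $f$. Suppose $f\in\mathcal C$ and $\mathrm{Min}(f)\in B$. Then $\mathrm{Min}(f)$ survives, smaller programs are erased by the third rule, and larger ones by one of the first two.

In the decreasing case, let $\ell_i=\max\{|\sigma_j|\mid j\in B,\ j\le i\}$. Apply Lemma 1(b) again, with $\varepsilon/2$ and within the first scale, to the set of $i\in B$ for which $\rho_i=\psi_i[\ell_i]$ is defined. From the resulting recursive set, discard $i$ if $\mathbf M$ outputs a number smaller than $i$ on an initial segment of $\rho_i$. This discards no minimal program of a member of $\mathcal C$.

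The remaining $\rho_i$ are pairwise incomparable. Indeed, if $j<i$ and $\rho_j,\rho_i$ were comparable, then $\sigma_j\subseteq\rho_j\subseteq\rho_i$, and $i$ would have been discarded. The finite learner outputs a remaining $i$ when it finds that $\rho_i\subseteq f$. ■

### 4.3 Separation of the Levels

From now until the end of Section 4, $\psi$ is a Kolmogorov numbering. We build the separating functions in an auxiliary numbering and then pass to $\psi$ by Freivalds' counting argument [7].

**Lemma 3** Let $\tau$ be a numbering and $P$ a $K$-recursive set such that the functions $\tau_p$, for $p\in P$, are total and pairwise different. Let $S\subseteq P$ have positive lower density. Then $\{\tau_p\mid p\in S\}$ has a thick subclass in $\mathbf{MinEx}_\psi^\cup$. If $P=N$, it has a thick subclass in $\mathbf{MinCoAll}_\psi^\cup$.

PROOF. Choose $c$ with $\mathrm{Min}(\tau_p)\le cp$ for $p\ge1$, and let $r$ be a large integer. Let $J_k=[2^k,2^{k+1})$. Let $L_k$ be least such that the segments $\tau_p[L_k]$, for $p\in P\cap J_k$, are different. For these $p$ put

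$$H_p=\{i\mid 2^k/r\le i<c2^{k+1}\ \wedge\ \tau_p[L_k]\subseteq\psi_i\}.$$

For fixed $k$ these sets are disjoint. Let $Q$ be the set of positive $p\in P$ with $\mathrm{Min}(\tau_p)\in H_p$ and $\mathrm{card}(H_p)\le r$.

In $P\cap J_k$, the first condition fails at most $2^k/r+1$ times and the second at most $c2^{k+1}/r$ times. So $P-Q$ has upper density at most $(4c+2)/r$. For large $r$, the set $S\cap Q$ has positive lower density, and hence $\{\tau_p\mid p\in S\cap Q\}$ is thick. We cover this class with $r$ machines.

On $f[n]$, take the least $p\le n$ that is in the $n$-th recursive approximation to $P$ and for which no disagreement between $\tau_p$ and $f[n]$ appears in $n$ steps. If $f=\tau_p$ with $p\in P$, these guesses converge to $p$. The set $H_p$ can be computed from $K$, hence in the limit. The $j$-th machine converges to its $j$-th smallest element. This proves the first assertion.

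If $P=N$, the sets $H_p$ are uniformly r.e. Let $\pi_j(p)$ be the $j$-th element enumerated in $H_p$, if any. The $j$-th machine erases $i$ once it has verified, for each $p$ with $1\le p<2ri$, that $\tau_p\ne f$ or that $\pi_j(p)$ is defined and differs from $i$. Suppose $f=\tau_p$ and $\pi_j(p)=\mathrm{Min}(f)$. Then $p<2r\,\mathrm{Min}(f)$, so $\mathrm{Min}(f)$ survives. Every other program is erased. ■

The next construction adapts that of [13, Theorem 16].

**Theorem 6** $\mathbf{MinCoAll}_\psi$ escapes $\mathbf{Conf}$.

PROOF. Using $K$, define segments $\rho_0=\Lambda\subset\rho_1\subset\cdots$. For $s=\langle e,k\rangle$, ask whether there is a $\rho\supset\rho_s$ such that $\mathbf M_e(\rho)$ and $\mathbf M_e(\rho_s)$ are defined and different. If so, let $\rho_{s+1}$ be such a $\rho$. Otherwise append $0$ to $\rho_s$. Let $G$ be the union of these segments.

By the limit lemma, some recursive sequence of segments $\gamma_p$, with $|\gamma_p|=p$, converges pointwise to $G$. Let $\tau_p$ consist of $\gamma_p$ followed by the constant value $p$. These functions are total and pairwise different.

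A confident machine makes finitely many mind changes on $G$. By construction it is therefore constant on the extensions of some $\rho_s$. All but finitely many $\tau_p$ extend $\rho_s$, and the machine identifies at most one of those. Now apply Lemma 3 with $S=P=N$. ■

To defeat a mind change bound we need more. We must know that the machine is either constant above our starting segment or can be forced to change its mind above *every* extension of it. We obtain such segments by running Kautz's construction [14, 2] relative to $K$, with the digits of an index in place of the random choices.

Say that $\sigma$ *decides* a set $V$ of segments if $\sigma\in V$ or no extension of $\sigma$ is in $V$.

**Lemma 4** Let $V_0,V_1,\dots$ be sets of segments, uniformly r.e. in $K$, and let $\delta$ be given. There are a recursive sequence of segments $\gamma_n$, a set $U$ of lower density at least $1-\delta$, and finite sets $A_e$ of segments deciding $V_e$, with the following property. For every $e$, for all but finitely many $n\in U$, $\gamma_n$ extends a member of $A_e$.

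PROOF. Choose a recursive sequence $m_e\ge2$ with $\sum_e1/m_e\le\delta/2$. Let $x=(x_0,x_1,\dots)$, where the $x_e$ are independent and uniform on $[0,m_e)$.

The following procedure has oracles $K$ and $x$. It keeps a current segment, initially $\Lambda$, and visits each $e$ infinitely often in a fixed order.

1. At the first visit to $e$, the current segment is *marked* for $e$.
2. At a later visit, say the $s$-th visit overall, nothing is done if $e$ is retired. Otherwise the mark of $e$ is *refuted* if an extension of it appears in $V_e$ within $s$ steps.
3. After each of the first $x_e$ refutations for $e$, the current segment becomes the new mark of $e$.
4. After refutation number $x_e+1$, all other work is suspended while the procedure searches $V_e$ for an extension of the current segment. If one is found, it becomes the current segment and $e$ is retired.

Fix all coordinates except $x_e$. Suppose the search for $e$ is endless when $x_e=u$. Then the current segment at that moment has no extension in $V_e$. For any larger $x_e$ the run is the same up to that moment. It then marks this segment, the mark is never refuted, and $e$ never starts a search. So at most one value of $x_e$ gives an endless search for $e$.

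Hence, with probability at least $1-\delta/2$, all searches end. Call such a run *successful*. In a successful run each $e$ is eventually retired or has a permanent mark. Either way, the current segment eventually extends a segment deciding $V_e$.

Let $\Omega_e$ be the event that the first $s_e$ visits are completed and the current segment then extends a segment deciding $V_e$. Choose $s_e$ so large that the successful runs outside $\Omega_e$ have probability at most $\delta2^{-e-2}$. This choice need not be effective. The event $\Omega_e$ depends on finitely many coordinates, so it involves finitely many initial runs. Let $A_e$ contain a deciding segment for each of them. Every finite intersection $\Omega_0\cap\dots\cap\Omega_k$ has probability at least $1-\delta$.

Let $x(n)$ be the digit sequence in the expansion $n=x_0+m_0x_1+m_0m_1x_2+\cdots$. Let $\gamma_n$ be the current segment after $n$ computation steps with oracles $K_n$ and $x(n)$. The finitely many initial runs for $\Omega_e$ use bounded time and a finite part of $K$, and the current segment only grows. Thus, for all large $n$ with $x(n)\in\Omega_e$, $\gamma_n$ extends a member of $A_e$.

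The sets $U_k=\{n\mid x(n)\in\Omega_0\cap\dots\cap\Omega_k\}$ decrease with $k$. Each is periodic, of density at least $1-\delta$. Choose $n_1<n_2<\cdots$ such that $\mathrm{card}(U_k\cap[0,n))\ge(1-\delta-1/k)n$ for $n\ge n_k$. Put

$$U=\bigcup_{k\ge1}\big(U_k\cap[0,n_{k+1})\big).$$

Each $U-U_k$ is finite. For $n_k\le n<n_{k+1}$ we have $U\supseteq U_k\cap[0,n)$, which gives the density bound. ■

**Theorem 7** $\mathbf{MinEx}_\psi$ escapes $\mathbf{Ex}_{\rm rec}$. The witnessing class can be chosen to consist of functions of finite support.

PROOF. Let $V_u$ be the set of segments $\sigma$ having no extension $\rho$ such that $\mathbf M_u(\rho)$ and $\mathbf M_u(\sigma)$ are defined and different. These sets are uniformly $K$-recursive. Take $\gamma_n$, $U$ and $A_u$ from Lemma 4 with $\delta=1/4$.

Divide $N$ into consecutive intervals $I_1,I_2,\dots$ with $\mathrm{card}(I_n)=n$. Each $p\in I_n$ has a growing segment, initially $\gamma_n$, and $\tau_p$ is the union of its segments. The segments are extended by *tasks*, each of which needs two *resources*.

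- For $p<q$ there is a *splitting task*, with resources $p$ and $q$. It pads both segments with zeros to equal length. It then appends $0$ to the segment of $p$ and $1$ to the segment of $q$.
- For $p\in I_n$ and $e=\langle u,v\rangle<\sqrt n$ there is a *search task*, with resources $p$ and a token $(n,e)$. It computes $\varphi_v(p^2)$ and searches for an extension of the segment of $p$ along which $\mathbf M_u$ is defined and makes more than $\varphi_v(p^2)$ mind changes. That extension becomes the segment of $p$.

Arrange all tasks in a recursive list.

*Begin stage $s$.*

1. Scan the first $s$ tasks in order. Declare an unfinished task *active* at this stage if it shares no resource with an earlier task active at this stage.
2. Carry out every active splitting task. Run every active search task for $s$ steps from the present segment, and carry it out if the search succeeds.
3. Declare the tasks carried out *finished*.

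*End stage $s$.*

By induction along the list, every task is eventually finished, permanently active, or permanently blocked by an earlier permanently active task. Indeed, once the earlier tasks have settled, an unfinished task either is blocked for good or stays active until it finishes.

Only search tasks can be permanently active. Call their programs *stuck*, and let $P$ be the set of programs that are not stuck. Each token is used by at most one permanently active task. So at most $\lceil\sqrt n\rceil$ members of $I_n$ are stuck, and $P$ has density $1$. Each program has finitely many search tasks, and the status of each task converges. So $P$ is $K$-recursive.

For $p<q$ in $P$, the splitting task cannot be permanently blocked, so it finishes. Hence the functions $\tau_p$, for $p\in P$, are total and pairwise different. They have finite support, since only finitely many tasks can append a nonzero value to a given program.

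Let $S=P\cap\bigcup_{n\in U}I_n$. At most $(1/4+o(1))n$ of the first $n$ intervals have indices outside $U$, and each has at most $n$ elements. The first $n-1$ intervals contain $n(n-1)/2$ numbers. Thus $S$ has lower density at least $1/2$.

Let $\mathbf M_u$ be a machine and $t=\varphi_v$ a nondecreasing recursive function, and put $e=\langle u,v\rangle$. We show that $\mathbf M_u$ identifies only finitely many $\tau_p$, for $p\in S$, within $t(\mathrm{Min}(\tau_p))$ mind changes. Let $p\in S\cap I_n$ be large. Then $\gamma_n$ extends some $\sigma\in A_u$.

If $\sigma\in V_u$, then $\mathbf M_u$ is constant above $\sigma$ and identifies at most one function extending $\sigma$. Since $A_u$ is finite, this case yields finitely many identified functions.

Otherwise no extension of $\gamma_n$ is in $V_u$. So every extension of $\gamma_n$ can be continued to force arbitrarily many mind changes. A permanently active task works from a fixed segment with unbounded time, so no task with token $(n,e)$ is permanently active. As $p$ is not stuck, its search task for $e$ finishes. Thus $\mathbf M_u$ makes more than $t(p^2)$ mind changes on $\tau_p$. For large $p$, the Kolmogorov property gives $\mathrm{Min}(\tau_p)\le p^2$, so the bound is violated.

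Therefore $\{\tau_p\mid p\in S\}$ has no infinite subclass in $\mathbf{Ex}_{\rm rec}$. Lemma 3 completes the proof. ■

PROOF OF THEOREM 1. Theorems 2 and 3 extend to finite unions: treat the classes in turn with a smaller $\varepsilon$, passing the resulting scale to the next application. Theorem 4 applies to all classes at once. So $\mathbf{MinFin}_\psi$ almost contains $\mathbf{Conf}$, $\mathbf{MinCoAll}_\psi$ almost contains $\mathbf{Ex}_{\rm rec}$, and $\mathbf{MinEx}_\psi$ almost contains $\mathbf{Ex}$.

By Proposition 1, the second criterion of each pair contains every criterion on its level. The first is contained in every criterion on the same or a higher level. This proves the first assertion. The second follows from Theorem 6 when $\mathbf J$ has level 1, and from Theorem 7 when $\mathbf J$ has level 2. ■

The largest criterion on each level is independent of the numbering, so we also have:

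**Corollary 1** Let $\mathbf I$ be one of the six minimal criteria, $\psi$ a Kolmogorov numbering and $\eta$ any Gödel numbering. Then, with functions counted in $\psi$, $\mathbf I_\psi$ almost contains $\mathbf I_\eta$.

### 4.4 Limits of the Simulations

The class $CONST$ of constant functions belongs to both $\mathbf{Conf}$ and $\mathbf{Ex}_{\rm rec}$. The next theorem thus shows that Theorems 2 and 3 cannot be extended to all large $b$, however many machines are allowed.

**Theorem 8** For every Kolmogorov numbering $\psi$ there is a $\delta$ such that every $\mathcal D\in\mathbf{MinIncEx}_\psi^\cup$ satisfies $\#_b(CONST-\mathcal D)\ge\delta b$ for infinitely many $b$.

PROOF. We build a numbering $\tau$. Enumerate the finite lists of maps $\mathbf M_e$, each list infinitely often. To an occurrence of a list of length $m$, assign numbers $s_m<\dots<s_0$ with $s_l=s_{l+1}^3$. Here $s_m\ge3$ exceeds all $\tau$-programs reserved earlier. Reserve the programs in the intervals $[s_l,2s_l)$.

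Let $\mathcal V_0$ consist of the first $s_0$ constant functions. Given $\mathcal V_l$ with $l<m$, search for $s_{l+1}$ of its members on each of which at least $l+1$ maps in the list output a number $\ge s_{l+1}^2$. These form $\mathcal V_{l+1}$. When $\mathcal V_l$ is found, assign its members to the $\tau$-programs in $[s_l,2s_l)$.

Let $c$ be the translation constant for $\tau$. Take a list of $\mathbf{MinIncEx}_\psi$ machines covering $\mathcal D$, and an occurrence of it with $s_m\ge2c$. Let $\mathcal V_l$ be the last set found. Its members have minimal programs below $2cs_l\le s_l^2$. On each member, at least $l$ machines output a number $\ge s_l^2$ and therefore fail.

If $l=m$, then $\mathcal V_l$ is disjoint from $\mathcal D$. If $l<m$, then on all but fewer than $s_{l+1}$ members the other machines stay below $s_{l+1}^2$. Together they identify at most $s_{l+1}^2$ such members. Since $s_{l+1}+s_{l+1}^2\le s_l/2$, in both cases at least $s_l/2$ members lie outside $\mathcal D$. Take $b=2cs_l$ and $\delta=1/(4c)$. ■

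The following theorem answers the question at the end of [13, Section 4.4]. It shows that the loss in the first part of Theorem 5 cannot be removed, even if we weaken the erasing requirement and change the numbering.

**Theorem 9** $(\forall\text{ Kolmogorov Numbering }\psi)(\exists\,\mathcal C\in\mathbf{MinIncEx}_\psi)(\forall\text{ Gödel Numbering }\eta)[\mathcal C\notin\mathbf{MinCoSuper}_\eta]$.

PROOF. Let $ZERO$ be the constant function $0$, and let $J_k=[2^k,2^{k+1})$. Effectively assign to each $k$ a finite list of triples $(\mathbf M,\eta,h)$, given by indices of a partial machine, a numbering and a partial recursive function. Arrange that every list occurs.

For each $k$, compute $h(p)$ for all $p\in J_k$ and all triples in its list. Then search for an $n_k$ such that, for each triple and each $p\in J_k$,

$$\mathbf M\text{ outputs every }i\le h(p)\text{ on an initial segment of }0^{n_k}\text{, except possibly those with }\eta_i(n_k)=0.\tag{$*$}$$

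This is an r.e. condition. If $n_k$ is found, let $\tau_p$, for $p\in J_k$, consist of $n_k$ zeros followed by the constant value $p$. All other $\tau_p$ are nowhere defined. Let $c$ be the translation constant from $\tau$ to $\psi$.

For $1\le j\le2c$ define a finite learner as follows. When its input begins with $0^np$, where $p\in J_k$, it enumerates the $i<c2^{k+1}$ with $0^np\subseteq\psi_i$ and outputs the $j$-th one. If $n_k$ is defined, the $2^k$ sets belonging to the segments $0^{n_k}p$ are disjoint. One of them has at most $2c$ elements. Thus one of the learners $\mathbf{MinFin}_\psi$-identifies some $\tau_p$ with $p\in J_k$.

Let $\mathcal C_j$ consist of $ZERO$ and the functions $\mathbf{MinFin}_\psi$-identified by the $j$-th learner. Adding one recursive function preserves $\mathbf{MinIncEx}_\psi$ [13, Proposition 5], so $\mathcal C_j\in\mathbf{MinIncEx}_\psi$.

Suppose that every $\mathcal C_j$ is $\mathbf{MinCoSuper}$-identified by a machine $\mathbf M^j$ in a Gödel numbering $\eta^j$. Let $h_j$ translate $\tau$ into $\eta^j$, and let $k$ be assigned the list of all $(\mathbf M^j,\eta^j,h_j)$. On $ZERO$, each $\eta^j$-program is eventually erased by $\mathbf M^j$ or computes $ZERO$. So every large number satisfies $(*)$, and $n_k$ is defined.

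Choose $j$ and $p\in J_k$ with $\tau_p\in\mathcal C_j$. The minimal $\eta^j$-program for $\tau_p$ is at most $h_j(p)$ and has a nonzero value at $n_k$. By $(*)$, $\mathbf M^j$ erases it on an initial segment of $\tau_p$. This is a contradiction, so some $\mathcal C_j$ is as required. ■

## 5 Characterizations in Gödel Numberings

The last section of [13] characterizes $\mathbf{MinIncEx}_\psi$ for a fixed $\psi$ and asks for characterizations of the other criteria. Here we give exact conditions for learnability in some Gödel numbering. The proof combines Freivalds' method of inserting a Gödel numbering sparsely [6], amalgamation of programs below a bound [10], and complexity bounds computed from the target function, as in [3].

Write $\|f\|=\mathrm{MinProg}_\varphi(f)$.

**Theorem 10** Let $\mathcal C\subseteq\mathcal R$. For each criterion below, $\mathcal C$ is learnable in some Gödel numbering iff the stated condition holds for some recursive $h$.

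(a) $\mathbf{MinCoSub}=\mathbf{MinIncEx}$: there is a recursive $g$ from segments to $N$ such that $\|f\|\le\sup_n g(f[n])\le h(\|f\|)$ for all $f\in\mathcal C$.

(b) $\mathbf{MinDecEx}$: there is a recursive $g$ from segments to $N\cup\{\infty\}$ such that $\|f\|\le\inf_n g(f[n])\le h(\|f\|)$ for all $f\in\mathcal C$.

(c) $\mathbf{MinCoSuper}$: there is an oracle algorithm $T$ such that, for all $f\in\mathcal C$, the binary function $T^f$ is total, and $f$ has a $\varphi$-program $i\le h(\|f\|)$ with $\Phi_i(x)\le T^f(i,x)$ for all $x$.

(d) $\mathbf{MinCoAll}$: there is an oracle algorithm $F$ such that each $f\in\mathcal C$ has a $\varphi$-program $i_f\le h(\|f\|)$ with $F^f(k)=i_f$ for all $k\ge\|f\|$.

PROOF. ($\Rightarrow$) Let $\mathbf M$ learn $\mathcal C$ in the Gödel numbering $\psi$. By padding, choose strictly increasing translations $a$ from $\psi$ to $\varphi$ and $a'$ from $\varphi$ to $\psi$. With $h=a\circ a'$ we have

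$$\|f\|\le a(\mathrm{MinProg}_\psi(f))\le h(\|f\|).$$

For (a) and (b), take $\mathbf M$ to have monotone conjectures and put $g(\sigma)=a(\mathbf M(\sigma))$. When $\mathbf M(\sigma)=?$, use $0$ and $\infty$, respectively.

For (c), compute $T^f(a(j),x)$ by waiting until $\mathbf M$ erases $j$ or $\varphi_{a(j)}(x)$ converges. Return $0$ in the first case and $\Phi_{a(j)}(x)$ in the second. One of the two occurs, because a program that is never erased computes $f$. Outside the range of $a$, return $0$. The program $a(\mathrm{MinProg}_\psi(f))$ meets the bound.

For (d), wait until exactly one program $j\le a'(k)$ remains unerased, and return $a(j)$.

($\Leftarrow$) It suffices to learn $\mathcal C$ in a numbering $\tau$ with $\mathrm{MinProg}_\tau(f)\le h'(\|f\|)$ on $\mathcal C$, for some strictly increasing recursive $h'$. To see this, list $\tau_0,\tau_1,\dots$ and insert $\varphi_i$ directly after $\tau_{h'(i)}$. The result is a Gödel numbering, and no inserted program is minimal for a member of $\mathcal C$. The learner translates its outputs, preserving their order. In (c) and (d) it also erases all inserted programs.

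(a), (b) On $f[n]$, let $k$ be the largest, respectively smallest, value of $g$ seen so far. Output $?$ if $k=\infty$. Otherwise let $S$ be the set of $i\le k$ for which no disagreement between $\varphi_i$ and $f[n]$ appears in $n$ steps, and output the code of $(k,S)$.

The pairs are coded consecutively, in order of increasing $k$. For equal $k$, larger sets come first in (a), and smaller sets come first in (b). The outputs are then monotone in the required direction. For $f\in\mathcal C$ they converge to a code $p_f<2^{h(\|f\|)+2}$.

If $p$ codes $(k,S)$, let $\alpha_p(x)$ be the first value obtained by running all $\varphi_i(x)$ with $i\in S$. The final set $S$ contains a program for $f$ and none that contradicts $f$, so $\alpha_{p_f}=f$. Let $\tau_p(x)=\alpha_p(x)$ if, for some $n\ge x$, the segment $\alpha_p[n]$ is defined and our machine outputs $p$ on it. Otherwise leave $\tau_p(x)$ undefined. Then $p_f$ is the only $\tau$-program for $f$.

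In the remaining cases, a computation with a partial oracle diverges if it asks for an undefined value.

(c) Let $\tau_i(x)=\varphi_i(x)$ if $T^{\varphi_i}(i,x)$ converges to a number at least $\Phi_i(x)$, and leave it undefined otherwise. For $f\in\mathcal C$, we have $\tau_i=f$ iff $\Phi_i(x)\le T^f(i,x)$ and $\varphi_i(x)=f(x)$ for all $x$. Failure of this condition can be enumerated from $f$. So a machine can erase exactly the incorrect $\tau$-programs, and some correct one is at most $h(\|f\|)$.

(d) Let $\tau_i=\varphi_i$ if $F^{\varphi_i}(i)=i$, and let $\tau_i$ be nowhere defined otherwise. Every $\varphi$-program for $f$ is at least $\|f\|$, so $i_f$ is the only $\tau$-program for $f\in\mathcal C$. Erase $i$ when $F^f(k)$ converges to a value other than $i$ for some $k\ge i$. Exactly $i_f$ survives. ■
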